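# Statistical and computational limits of variable selection for partially linear quantile regression models when most responses are missing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the missing rate can be if the variables of a partially linear quantile regression model are to be selected correctly. Responses are missing at random, a fraction $\rho$ of them is observed, and the propensity has no positive lower bound. The $p$ linear covariates are Gaussian and well conditioned, and the nonparametric component is Hölder of order $1/2$. The errors have a density bounded below near zero, and are either independent of the covariates or conditionally symmetric.

Suppose that $n\rho$ exceeds the sparsity $s$ by a polylogarithmic factor. For propensities with bounded Hessian, the smallest squared coefficient that permits exact selection then has order $\log p/(n\rho)+1/(n\rho^{5/3})$. For arbitrary propensities, $5/3$ becomes $3$. We also prove lower bounds for statistical query algorithms and low-degree polynomial tests, in which these exponents rise to $7/3$ and $5$ when $n\rho\ll s^2\ll p$. For identity covariance and normal errors, polynomial time procedures match our lower bounds up to logarithmic factors.

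**Keywords:** Quantile regression, Partially linear model, Variable selection, Missing responses, Minimax lower bound, Computational gap.

**2000 AMS Classification:** 62G08, 62C20

## 1. Introduction

Quantile regression [1] is often combined with a partially linear structure [2], which gives the model

$$Y_i=X_i^T\beta+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le 0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\beta\in\mathbb R^p$ is sparse and $\theta$ is an unknown function. We observe independent copies $(X_i,U_i,\delta_i,\delta_iY_i)$, where $\delta_i$ indicates that the response is recorded. The responses are missing at random:

$$P(\delta_i=1\mid Y_i,X_i,U_i)=\pi(X_i,U_i). \tag{1.2}$$

Lv and Li [3] construct confidence regions in this setting. Tang and Zhao [4] propose two penalized empirical likelihood selectors, and state consistency and sparsity results for fixed $p$ and fixed $\pi$. Their condition on $\pi$ requires bounded second derivatives and $\pi>0$, but no positive lower bound. Their second method is motivated by very large missing rates. This raises the question of how small $\rho=P(\delta=1)$ can be before every selector fails.

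Vanishing propensities have been studied for mean estimation in [5]. Statistical and computational limits under mechanisms that are not missing at random are studied in [6, 7]. In our problem the difficulty is that missingness can make the covariates of the complete cases nearly collinear. If their covariance has smallest eigenvalue $w^2$, the general theory for Gaussian designs [8] guarantees selection for squared coefficients of order $\log p/(n\rho w^2)$.

The closest work concerns prediction with ill-conditioned designs. Kelner et al. [9] handle a few small eigenvalues by removing a set of coordinates from the penalty. They assume a Gaussian design with known covariance, and pay a cost exponential in the sparsity $s$, either in sample size or in time. Computational barriers for prediction appear in [10, 11, 12]. The last two papers use negatively spiked covariances to give evidence that efficient methods need about $s^2$ observations. We borrow both the idea of unpenalized coordinates and the negative spike.

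Under the design and error conditions described in the abstract, we obtain two thresholds. First, the costs of dimension and collinearity add, where the general theory multiplies them. The minimax squared signal has order $(\log p+w^{-2})/(n\rho)$, with $w=\rho^{1/3}$ under the smoothness used in [4]. The law of the complete cases is unknown and need not be Gaussian, and the errors need no moments.

Second, missingness alone creates a computational gap, even when the covariates are independent standard normal variables. For statistical queries and low-degree tests we prove a lower bound that is explicit in the sparsity, the signal size and $\rho$. Polynomial time procedures match it up to logarithms in the normal model.

The lower bounds use normal errors, so they also apply to the larger error class of [4]. The upper bounds do not cover errors that are both asymmetric and heteroscedastic, and they are attained by procedures other than those of [4].

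Section 2 gives the statistical threshold and Section 3 the computational results. Section 4 evaluates them in examples. Section 5 contains the conditions and proofs.

## 2. Variable selection via exhaustive search

Let $S=\{j:\beta_j\ne0\}$. Let $\mathcal P$ be the class of laws that satisfy (1.1), (1.2) and conditions A1–A5 in Section 5. Besides the design and error conditions above, these require $|S|\le s$ and $\min_{j\in S}|\beta_j|\ge b$. They also require $\pi$ to have smoothness $\alpha\in[0,2]$ in $x$. The case $\alpha=2$ is a uniform version of the smoothness condition in [4], and $\alpha=0$ is no restriction. Put

$$N=n\rho,\qquad w=\rho^{1/(1+\alpha)},\qquad L=\log(np),\qquad \mathcal R=\inf_{\hat S}\sup_{P\in\mathcal P}P(\hat S\ne S).$$

We assume throughout that $N\ge1$, $p\ge2$ and $1\le s\le p$. Selectors may use the covariates of the incomplete cases.

The lower bounds come from the following example. Let $X\sim N(0,I_p)$, $U\sim U(0,1)$ and $\xi\sim N(0,1)$ be independent. Take $\varepsilon=\xi-z_\tau$ and $\theta\equiv z_\tau$, where $z_\tau$ is the normal $\tau$-quantile. For a unit vector $v$, set

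$$\pi_v(x)=w^\alpha\exp\{-(w^{-2}-1)(v^Tx)^2/2\}. \tag{2.1}$$

Then $\pi_v>0$ and $E\pi_v(X)=\rho$. Among complete cases, $v^TX\sim N(0,w^2)$.

**2.1. Theorem.** *For the class defined by A1–A5, $\mathcal R\ge\frac14\exp(-Nw^2b^2/2)$. Moreover,*

$$b^2\le\frac{\log p+w^{-2}}{4N}\quad\Longrightarrow\quad \mathcal R\ge\frac14 .$$

We next construct a selector that attains this bound. We remove $\theta$ by differencing, as in [13]. Let $m=\lfloor N/4\rfloor$. Keep the first $2m$ complete cases, sort them by $U$, and take differences within disjoint consecutive pairs. This gives

$$y_i=x_i^T\beta+\Delta_i+e_i,\qquad i=1,\dots,m,$$

where $\Delta_i$ and $e_i$ are the differences of $\theta(U)$ and of $\varepsilon$. Let $\mathbf X$ have rows $x_i^T$ and columns $\mathbf X_j$.

Put $\nu=f_0^2/12$, with $f_0$ the density bound in A3. For $v\in\mathbb R^p$, let $q(v)$ be the $\lceil\nu m\rceil$th smallest of the numbers $|x_i^Tv|$. Let $H$ be the Huber loss, with derivative $\psi(t)=\max\{-1,\min(t,1)\}$. The leverages of a matrix are the diagonal entries of the projection onto its column space.

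*Step 1.* Start with $J=\{j:\|\mathbf X_j\|^2>C_0m\}$. While some $v$ satisfies $\|v_{J^c}\|_0\le2s$, $\|v_{J^c}\|=1$ and $q(v)<c_0$, add its support to $J$.

*Step 2.* Start with $\mathcal I=\{1,\dots,m\}$. While some row of the submatrix $\mathbf X_{\mathcal I,J}$ has leverage above $c_1/L^2$, delete one such row from $\mathcal I$.

*Step 3.* Put $\mathcal L(\beta')=m^{-1}\sum_{i\in\mathcal I}H(y_i-x_i^T\beta')$ and $\mu=C_1\log p/m$. Compute

$$\hat\beta=\arg\min_{\|\beta'_{J^c}\|_0\le s}\{\mathcal L(\beta')+\mu\|\beta'_{J^c}\|_0\},\qquad \hat S=\{j:|\hat\beta_j|>b/2\}. \tag{2.2}$$

If a step cannot be carried out, the output is empty.

**2.2. Theorem.** *Suppose that A1–A5 hold, and let $\eta\in(0,1)$. The constants $c_0,c_1,C_0,C_1,C$ can be chosen, depending only on $\eta$ and the constants $M,f_0$ in the conditions, so that (2.2) satisfies $P(\hat S\ne S)\le\eta$ whenever*

$$N\ge CsL^4\qquad\text{and}\qquad b^2\ge C\,\frac{\log p+w^{-2}}{N}.$$

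**2.3. Corollary.** *Under A1–A5, let $p$ and $s$ be fixed, and let $\rho$ and $b\le1$ depend on $n$. Then $\mathcal R\to0$ if and only if $nb^2\rho^{(3+\alpha)/(1+\alpha)}\to\infty$.*

**2.4. Remark.** The two costs add because an event of probability $\rho$ can compress only $O(\log(e/\rho))$ directions substantially. Step 1 isolates the variables involved in those directions. The search over the remaining variables is then well conditioned.

## 3. Variable selection via polynomial time procedures

Steps 1 and 3 search over subsets. We now show that a search of superpolynomial size is unavoidable within a standard model of computation, and give a parallel bound for polynomial tests.

A *statistical query algorithm* with sample parameter $n$ chooses $[0,1]$-valued functions $g$ of one observation, adaptively [15]. For each it receives an arbitrary number within $\max\{1/n,\sqrt{Eg(1-Eg)/n}\}$ of $Eg$. A *statistic of degree $D$* is a polynomial of degree at most $D$ in $X_1,\dots,X_n$, whose coefficients may depend on all the other data. See [16] for the role of such statistics as a proxy for efficient tests.

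For $|S|=s$, let $P_S\in\mathcal P$ be example (2.1) with $v=s^{-1/2}1_S$ and $\beta=b1_S$. Let $P_0$ make $(X,U)$ and $(\delta,\delta Y)$ independent, with the same marginal laws as under $P_S$. Define

$$N_1=\frac{s}{w^2}+\frac1{b^2w^4},\qquad N_*=\min(s^2,N_1).$$

**3.1. Theorem.** *Suppose that $\rho\le1/2$, $b\le1$, $s^2\le p$, and $N\le N_*/(36D^2)$ for an integer $D\ge1$. Draw $S$ uniformly among the sets of size $s$, and let the data have law $P_S$.*

*(i) There is a valid rule for answering queries under which every algorithm with sample parameter $n$ and at most $Q$ queries outputs $S$ with probability at most*

$$16Qn\sqrt s\,(s^2/p)^D+\binom ps^{-1}.$$

*(ii) Every statistic $f$ of degree $D$ that is square integrable under $P_0$ satisfies*

$$(Ef-E_0f)^2\le20(s^2/p)\operatorname{Var}_0f .$$

Part (ii) concerns testing against $P_0$. A selector yields such a test, because fresh complete cases reveal whether the normalized sum of the selected covariates has variance $w^2$ or $1$.

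For the upper bounds we use the multi-stage convex relaxation of Zhang [17]. Given a loss $\mathcal L$ and a set $J$, start with $B=\emptyset$ and repeat the update

$$\tilde\beta\in\arg\min_{\beta'}\Big\{\mathcal L(\beta')+2\lambda\sum_{j\notin J\cup B}|\beta'_j|\Big\},\qquad B\leftarrow\{j\notin J:|\tilde\beta_j|>b/2\} \tag{3.1}$$

$\lfloor\log_2s\rfloor+2$ times. The output is $\{j:|\tilde\beta_j|>b/2\}$. For the Huber and squared losses, each update is a convex quadratic program.

**3.2. Theorem.** *Suppose that A1–A5 hold, and let $\eta\in(0,1)$. In each case below, a polynomial time procedure outputs $S$ with probability at least $1-\eta$. The constant $C$ depends only on $\eta$, $M$, $f_0$ and, in (ii), the sub-Gaussian bound.*

*(i) $N\ge CL^2N_1$.*

*(ii) $\operatorname{Cov}(X)=I_p$, the errors have a bounded conditional sub-Gaussian norm, $N\ge Cs^2L^6$, and $b^2\ge C(\log p+w^{-2})/N$.*

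**3.3. Remark.** Consider identity covariance and normal errors of unit variance, with $\rho\le1/2$, $b\le1$ and $s^2=o(p)$. Put

$$N_c=\frac1{b^2w^2}+\min\Big\{s^2,\ \frac s{w^2}+\frac1{b^2w^4}\Big\}.$$

Polynomial time selection is possible for $N\ge CL^6N_c$. For $N\le N_c/(CL^4)$, either Theorem 2.1 rules out all selectors, or Theorem 3.1 applies with $D=\lceil L^2\rceil$. Theorem 3.1 is unconditional for the two classes it names. For general polynomial time algorithms it is evidence only.

## 4. Numerical illustration

The values in this section are computed from the theorems and involve no simulation.

**Table 1.** Thresholds under A1–A5. The first row assumes $N\ge CsL^4$. The second is up to logarithms, in the sense of Remark 3.3, and assumes $\sqrt N\ll s\ll Nw^2$.

| | Bounded Hessian ($\alpha=2$) | Arbitrary $\pi$ ($\alpha=0$) |
|---|---|---|
| Minimax $b^2$ | $\frac{\log p}{n\rho}+\frac1{n\rho^{5/3}}$ | $\frac{\log p}{n\rho}+\frac1{n\rho^{3}}$ |
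| Computational $b^2$ | $\frac1{n\rho^{7/3}}$ | $\frac1{n\rho^{5}}$ |
| Consistency for fixed $p,b$ | $\rho\gg n^{-3/5}$ | $\rho\gg n^{-1/3}$ |

For example, take $\alpha=2$, $\rho=n^{-1/2}$, $p=n$, $s=\lceil n^{2/5}\rceil$ and $b=1$. Consistent selection is possible by Theorem 2.2. Theorem 3.1 applies with $D\asymp n^{7/60}$, so at least $\exp(cn^{7/60})$ statistical queries are needed. If the same fraction of responses is missing completely at random, Theorem 3.2(i), applied to the complete cases, gives a polynomial time selector.

## 5. Proofs of Theorems

Fix $\tau\in(0,1)$, $\alpha\in[0,2]$, $M\ge2$ and $0<f_0\le\phi(2+|z_\tau|)$, where $\phi$ is the standard normal density. The conditions are as follows.

**A1.** $U\in[0,1]$ and $|\theta(u)-\theta(u')|\le M|u-u'|^{1/2}$.

**A2.** $X\sim N(0,\Sigma)$ is independent of $U$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**A3.** Given $(X,U)$, the error has a density that is at least $f_0$ on $[-2,2]$. It is either independent of $(X,U)$ or conditionally symmetric about zero.

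**A4.** $E\pi(X,U)=\rho$, and $|\pi(x+h,u)+\pi(x-h,u)-2\pi(x,u)|\le M\|h\|^\alpha$ for all $x,h,u$.

**A5.** $|S|\le s$, and $|\beta_j|\ge b$ for $j\in S$.

The interval in A3 only fixes the units of $Y$. Conditions A1–A3 cover the designs and both error laws simulated in [4], after rescaling.

We use the standard testing inequalities from [18], and the standard symmetrization, contraction and concentration inequalities from [19]. The positive constants $c,C$ depend only on the quantities named in the theorems. The constants in the hypotheses on $N$ and $b$ are chosen last. An event is called *likely* if its complement has probability at most a numerical multiple of $\eta$. It suffices to show that success is likely and then rescale $\eta$.

### Proof of Theorem 2.1

*Proof.* The second difference of (2.1) is at most $w^\alpha\min(2,\|h\|^2/w^2)\le2\|h\|^\alpha$ in absolute value. Hence the example belongs to $\mathcal P$.

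Take $v$ to be the first coordinate vector, and compare $\beta=0$ with $\beta=bv$. The law of $(X,U,\delta)$ is the same under both, so the Kullback–Leibler divergence of the samples is $Nw^2b^2/2$. The Bretagnolle–Huber inequality gives the first claim.

Now let $Nb^2\le(\log p+w^{-2})/4$. If $\log p\le3w^{-2}$, the divergence is at most $1/2$, and Pinsker's inequality gives $\mathcal R\ge1/4$.

Otherwise $\log p>3$ and $Nb^2\le(\log p)/3$. Take $\pi\equiv\rho$, and let $\beta$ be $b$ times one of the $p$ coordinate vectors. Each of these laws has divergence $Nb^2/2$ from the law with $\beta=0$. Fano's inequality gives $\mathcal R\ge1-1/6-(\log2)/3>1/4$. □

We now prepare the upper bounds. Fewer than $2m$ complete cases occur with probability at most $e^{-N/8}$. By continuing the sampling on that event, we may regard the retained cases as independent draws from the law given $\delta=1$.

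Let $\bar\pi(u)=E\pi(X,u)$. If the $i$th pair has $U$-values $u,u'$, put $A_i=1+\rho/\bar\pi(u)+\rho/\bar\pi(u')$. Since $E\{\rho/\bar\pi(U)\mid\delta=1\}\le1$, it is likely that

$$\sum_iA_i\le Cm. \tag{5.1}$$

In all proofs of upper bounds we condition on the $U$-values and assume (5.1). The $x_i$ are then independent. A case with $U=u$ has covariate density $\pi(x,u)/\bar\pi(u)$ with respect to $N(0,\Sigma)$.

By A1, $\|\Delta\|\le M$. By (1.2) and A3, given all covariates, the $e_i$ are independent and symmetric, with densities at least $2f_0^2$ on $[-2,2]$.

Put $K=\lceil\log(e/\rho)\rceil\le CL$. Let $s_*$ be any positive integer with $m\ge Cs_*L^2$. The constants in the next three lemmas do not depend on $s_*$.

**5.1. Lemma.** *Each $x_{ij}$ has sub-Gaussian norm at most $C\sqrt L$, and $E\max_{i,j}|x_{ij}|\le C\sqrt L$. The following are likely.*

*(a) $\max_{i,j}|x_{ij}|\le C\sqrt L$.*

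*(b) $\|\mathbf Xv\|^2\le CmK\|v\|^2$ for all $s_*$-sparse $v$.*

*(c) Fewer than $K$ columns satisfy $\|\mathbf X_j\|^2>C_0m$.*

*Proof.* The law of $x_i$ is at most $(A_i/\rho)^2$ times $N(0,2\Sigma)$. Hence $P(|x_{ij}|>t)\le Cn^2e^{-t^2/(4M)}$, which gives the first assertions and (a).

By (5.1) and the arithmetic–geometric mean inequality, the law of $\mathbf X$ is at most $e^{CmK}$ times the law with independent $N(0,2\Sigma)$ rows. Fix any $C'>0$. Under the latter law and with large enough constants, (b) fails on a given support with probability at most $e^{-C'mK}$, by Gaussian concentration of the operator norm. The same bound holds for the event that $K$ given columns have total squared norm above $C_0mK$. There are at most $e^{mK}$ choices in each case, so a large $C'$ proves (b) and (c). □

The next lemma is a small-ball bound in the spirit of [20]. It also limits how many directions can be compressed together. Call $v_1,\dots,v_k$ *separated* if each is at distance at least one from the span of its predecessors.

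**5.2. Lemma.** *The following are likely.*

*(a) $q(v)\ge cw\|v\|$ for all $s_*$-sparse $v$.*

*(b) If $k\le K$ and $v_1,\dots,v_k$ are separated and supported on a common set of size at most $s_*$, then $\max_lq(v_l)\ge c\rho^{2/(\nu k)}$. For $k=K$ this is at least a constant $c_0\in(0,1]$.*

*(c) If $|\mathcal I|\ge m/2$ and $|F|\le s_*$, the singular values $\sigma_1\le\sigma_2\le\cdots$ of $\mathbf X_{\mathcal I,F}/\sqrt m$ satisfy*

$$\sigma_1\ge cw,\qquad \sigma_k\ge c_0/2\quad(k\ge K),\qquad \sum_{k<K}\sigma_k^{-2}\le Cw^{-2}.$$

*(d) If $mw^2\ge CsL^2$, then $q(v)\ge cw\|v\|$ whenever $\|v\|_1\le4\sqrt s\|v\|$.*

*Proof.* We first bound two densities. For a unit vector $v$, let $W=v^TX/(v^T\Sigma v)^{1/2}$. Write $X=aW+X'$, with $X'$ independent of $W$ and $\|a\|^2\le M$. By A4, the function $g(t)=E\pi(at+X',u)$ satisfies

$$2g(t)\le g(t+h)+g(t-h)+Cw^\alpha,\qquad 0\le h\le w.$$

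For $|t|\le1/w$ we have $\phi(t)\le e^{3/2}\phi(t\pm h)$. Multiply the display by $\phi(t)$ and average over $h$. Since $\int g\phi=\bar\pi(u)$ and $w^\alpha=\rho/w$, we obtain

$$g(t)\phi(t)\le C\{\bar\pi(u)+\rho\}/w.$$

For $|t|>1/w$ this follows from $\phi(t)\le w^2\le\rho/w$. The complete-case density of $W$ is $g\phi/\bar\pi(u)$, and convolution does not increase its supremum. Thus

$$P(|x_i^Tv|\le t)\le CA_it/w. \tag{5.2}$$

Next, let $V$ have as columns any $j$ members of a separated family. Then $\det(V^TV)\ge1$, so $V^Tx_i$ has density at most $M^{j/2}A_i/\rho$.

Consider all sets of the form

$$\big\{x:\ \#\{l\le k:|x^Tv_l|\le t\}\ge j\big\}, \tag{5.3}$$

where $j\le k\le K$ and the $v_l$ share a support of size at most $s_*$. On a fixed support, slabs cut out at most $(m+1)^{2(s_*+1)}$ subsets of $m$ points. So the sets (5.3) cut out at most $\exp(CKs_*L)$ subsets. By symmetrization, it is likely that all their empirical frequencies are within $\nu/4$ of their expectations.

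Taking $k=j=1$ and $t=q(v)$, and using (5.1) and (5.2), proves (a).

For (b), take $t=\max_lq(v_l)$ and $j=\lceil\nu k/2\rceil$. The count in (5.3) has sample average at least $\nu k$. It therefore reaches $j$ for at least a fraction $\nu/2$ of the rows. Hence

$$\frac\nu4\le\frac C\rho\binom kj(2t\sqrt M)^j\le\frac{(Ct)^j}{\rho},$$

so $t\ge c\rho^{1/j}\ge c\rho^{2/(\nu k)}$. Since $\rho^{1/K}\ge e^{-1}$, (b) follows.

For (c), the definition of $q$ gives

$$\|\mathbf X_{\mathcal I}v\|^2\ge mq(v)^2/4. \tag{5.4}$$

Apply (a) and (b) to the right singular vectors. This gives the first two bounds, and also $\sigma_k\ge c\rho^{2/(\nu k)}$ for $k\le K$. The terms with $k<12/\nu$ contribute at most $Cw^{-2}$ to the sum. The others contribute at most $CK\rho^{-1/3}\le C\rho^{-2/3}\le Cw^{-2}$.

For (d), let $\|v\|=1$, $t=cw$ and $h(y)=\min\{1,(2-|y|/t)_+\}$. By (5.2), $m^{-1}\sum_iEh(x_i^Tv)\le\nu/2$ for small $c$. By symmetrization, contraction and Lemma 5.1, the expected uniform deviation of this average over $\|v\|_1\le4\sqrt s$ is at most $C\sqrt sL/(t\sqrt m)$. So it is likely that, for every such $v$, fewer than $\nu m$ rows have $|x_i^Tv|\le t$. □

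The next lemma controls the fit on a known support. Lei et al. [21] analyze M-estimators whose errors are smooth images of Gaussian variables. We apply that device to clipped errors, so that no tail condition is needed.

**5.3. Lemma.** *Condition on covariates for which Lemma 5.2(a)–(c) holds. Fix $|\mathcal I|\ge m/2$ and $F\supseteq S$ with $|F|\le s_*$. Suppose that all leverages of $\mathbf X_{\mathcal I,F}$ are at most $c_2/L$, for a small constant $c_2$. Then it is likely that there is a $\beta^o$ supported on $F$, with $\nabla_F\mathcal L(\beta^o)=0$, such that*

$$\|\beta^o-\beta\|_\infty\le C\sqrt{\frac{\log p+w^{-2}}m},\qquad |\nabla_j\mathcal L(\beta^o)|\le\frac{C\|\mathbf X_j\|\sqrt{\log p}}m\quad\text{for all }j, \tag{5.5}$$

*and, for all $d\in\mathbb R^p$,*

$$\mathcal D(d):=\mathcal L(\beta^o+d)-\mathcal L(\beta^o)-d^T\nabla\mathcal L(\beta^o)\ge\frac\nu8\min\{q(d)^2,q(d)\}. \tag{5.6}$$

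*For squared loss and sub-Gaussian errors, (5.5) holds without the leverage condition.*

*Proof.* Let $G=\mathbf X_{\mathcal I,F}^T\mathbf X_{\mathcal I,F}$ and $\gamma=f_0^2/2$. Let $\mathcal E$ be the set of $e\in\mathbb R^{\mathcal I}$ such that

$$\sum_{|e_i|\le1/4}x_{iF}x_{iF}^T\succeq\gamma G,\qquad \#\{i:|e_i|\le1/4\}\ge\gamma|\mathcal I|.$$

We use the matrix Chernoff bound [22]. Suppose that independent positive semidefinite $k\times k$ matrices have norms at most $R$, and that their sum has mean at least $2\gamma I_k$. Then the sum is at least $\gamma I_k$ except with probability $ke^{-\gamma/(4R)}$. Here $P(|e_i|\le1/4)\ge2\gamma$, and $R=c_2/L$ after normalizing by $G$. Together with the scalar Chernoff bound, this shows that $e\in\mathcal E$ is likely.

Let $\mathcal K$ consist of the vectors $a$ in the column space of $\mathbf X_{\mathcal I,F}$ with $\|a\|_\infty\le1/4$. Let $a(e)$ minimize $\sum_iH(e_i-a_i)$ over $\mathcal K$. Take $e\in\mathcal E$ and any $e'$, with minimizers $a$ and $a'$. Monotonicity of $\psi$ and the two optimality conditions give

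$$\gamma\|a-a'\|^2\le(a-a')^T\{\psi(e-a')-\psi(e-a)\}\le(a-a')^T\{\psi(e-a')-\psi(e'-a')\}.$$

Therefore

$$\|a-a'\|\le\|e-e'\|/\gamma. \tag{5.7}$$

For fixed $z$, the functions $z^Ta(e)$ and $z^T\psi(e-a(e))$ are thus odd and $C\|z\|$-Lipschitz on the symmetric set $\mathcal E$. Extend each to a Lipschitz function on $\mathbb R^{\mathcal I}$, and take the odd part of the extension.

Let $\bar e$ be $e$ with its entries clipped to $[-2,2]$. Clipping changes neither membership in $\mathcal E$ nor $\psi(e-a)$ for $a\in\mathcal K$. So on $\mathcal E$ both functions may be evaluated at $\bar e$. The density bound makes the quantile function of $\bar e_i$ Lipschitz with constant $1/(2f_0^2)$. Hence $\bar e$ is, in law, a Lipschitz image of a standard Gaussian vector. It is also symmetric, so the odd extensions have mean zero.

Put $\hat a=a(e+\Delta)$ and $\hat\psi=\psi(e+\Delta-\hat a)$. Gaussian concentration, (5.7) and $\|\Delta\|\le M$ give

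$$P\{e\in\mathcal E,\ |z^T\hat a|+|z^T\hat\psi|>C\|z\|(1+t)\}\le4e^{-t^2}. \tag{5.8}$$

Apply (5.8) to the columns of the projection onto the column space, with $t=\sqrt{2L}$. Their squared norms are the leverages, so $\|\hat a\|_\infty<1/4$ is likely when $c_2$ is small. The constraint is then inactive. Define $\beta^o$, supported on $F$, by $\mathbf X_{\mathcal I}(\beta^o-\beta)=\hat a$. It satisfies $\nabla_F\mathcal L(\beta^o)=0$. Applying (5.8) to the columns of $\mathbf X_{\mathcal I}$ proves the gradient bound.

For $u\in\mathbb R^F$ we have $u^T(\beta^o-\beta)=z^T\hat a$ with $\|z\|^2=u^TG^{-1}u$. Let $\Pi$ project onto the eigenvectors of $G$ belonging to its $K-1$ smallest eigenvalues, or onto all of them if $|F|<K$. By (5.8) and Lemma 5.2(c),

$$E\{\|\Pi(\beta^o-\beta)\|^2\,1(e\in\mathcal E)\}\le Cw^{-2}/m.$$

Each coordinate of the complementary projection obeys (5.8) with $\|z\|^2\le C/m$. Markov's inequality and a union bound complete (5.5).

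At most $16M^2$ indices have $|\Delta_i|>1/4$. So at least $\gamma m/2-16M^2\ge2\nu m$ residuals at $\beta^o$ lie in $[-3/4,3/4]$. At least $\nu m$ of these rows have $|x_i^Td|\ge q(d)$. For $|r|\le3/4$,

$$H(r-y)-H(r)+y\psi(r)\ge\min(y^2,|y|)/8.$$

The remaining rows contribute nonnegative terms, which proves (5.6).

For squared loss, the fitted vector $\hat a$ and the residual vector are orthogonal projections of $e+\Delta$. Then (5.8) holds directly, without $\mathcal E$, and (5.5) follows as before. □

### Proof of Theorem 2.2

*Proof.* Take $s_*=4sK$. The vectors chosen in Step 1 are separated, since each has norm one on coordinates where its predecessors vanish. The first $K$ of them would be supported on at most $3sK$ coordinates. By Lemma 5.2(b), fewer than $K$ are chosen. Thus $F=J\cup S$ has size at most $s_*$, and

$$q(d)\ge c_0\|d_{J^c}\|\qquad\text{whenever }\|d_{J^c}\|_0\le2s. \tag{5.9}$$

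Each deletion in Step 2 multiplies $\det(\mathbf X_{\mathcal I,J}^T\mathbf X_{\mathcal I,J})$ by one minus the deleted leverage, and hence by at most $e^{-c_1/L^2}$. This is the potential argument used for outlier removal in [14]. While $|\mathcal I|\ge m/2$, all eigenvalues lie between $cmw^2$ and $CmK$. The number of deletions is therefore at most $C|J|L^3/c_1<m/4$.

For $d$ supported on $F$, (5.4) and (5.9) give $m\|d_{J^c}\|^2\le C\|\mathbf X_{\mathcal I}d\|^2$. Lemma 5.1(b) and the triangle inequality then give $\|\mathbf X_{\mathcal I}d_J\|^2\le CK\|\mathbf X_{\mathcal I}d\|^2$. So for $i\in\mathcal I$,

$$(x_i^Td)^2\le C\Big(\frac{c_1K}{L^2}+\frac{sL}m\Big)\|\mathbf X_{\mathcal I}d\|^2.$$

For small $c_1$, the leverage condition of Lemma 5.3 holds.

We obtain $\|\beta^o-\beta\|_\infty\le b/4$. The columns outside $J$ have squared norms at most $C_0m$, so $\|\nabla\mathcal L(\beta^o)\|_\infty\le\lambda:=C\sqrt{\log p/m}$. Put $c_3=\nu c_0^2/8$ and $\mu=\lambda^2/c_3$. The hypotheses ensure $\lambda\sqrt s\le c_3/2$ and $b^2>8\mu/c_3$.

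Let $\beta^o+d$ be feasible in (2.2). Suppose that it has $k_+$ nonzero entries outside $F$ and $k_-$ zero entries in $S\setminus J$. Then $R=\|d_{J^c}\|\ge\sqrt{k_-}\,b/2$. By (5.6) and (5.9), its objective exceeds that of $\beta^o$ by at least

$$c_3\min(R^2,R)-\lambda\sqrt{k_+}R+\mu(k_+-k_-)\ \ge\ \frac{c_3}2\min\Big(\frac{k_-b^2}4,1\Big)+\frac{\mu k_+}2-\mu k_-.$$

Since $\mu s\le c_3/4$, this is positive unless $k_+=k_-=0$. In that case $d$ is supported on $F$, and (5.6) and Lemma 5.2(a) give a positive difference unless $d=0$. Hence $\hat\beta=\beta^o$ and $\hat S=S$. □

### Proof of Corollary 2.3

*Proof.* The condition says that $Nw^2b^2\to\infty$. It is necessary by Theorem 2.1. Since $b\le1$ and $w^2\le\rho^{2/3}$, it implies $N\ge n^{2/5}$ for large $n$. Theorem 2.2 then applies eventually for every $\eta$. □

### Proof of Theorem 3.1

*Proof.* We use the Hermite method for a hidden direction [23, 24]. Put $W=v^TX$ and $Z=(\delta,\delta Y)$. Given $\delta=1$ and $Y$, the variable $W$ is normal with variance $\sigma^2=(w^{-2}+sb^2)^{-1}$. Its conditional mean has law $N(0,w^2-\sigma^2)$.

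Let $\Lambda_S=dP_S/dP_0$ for one observation. The incomplete cases contribute at most one to $E_0\Lambda_S^2$. A Gaussian integral for the complete cases gives

$$E_0\Lambda_S^2-1\le\frac{\rho}{\sigma\sqrt{2-2w^2+\sigma^2}}\le2\sqrt s,$$

where we used $\rho\le1/2$, $\rho\le w\le2^{-1/3}$ and $b\le1$.

Let $h_k$ be the orthonormal Hermite polynomials, and put $\zeta_k(Z)=E\{h_k(W)\mid Z\}$. Then $\Lambda_S=\sum_{k\ge0}\zeta_k(Z)h_k(v^TX)$, so

$$E_0\Lambda_S\Lambda_{S'}=1+\chi(|S\cap S'|/s),\qquad \chi(z)=\sum_{k\ge1}z^kE\zeta_k^2 .$$

By symmetry $E(W\mid\delta=0)=0$. Hence $E\zeta_1^2=\rho(w^2-\sigma^2)=\rho s/N_1$.

Cramér's inequality $|h_k(t)|\le1.09e^{t^2/4}$ [25, 22.14.17] gives $E\{h_k(W)^2\mid\delta=1\}\le2$. Since $Eh_k(W)=0$ for $k\ge1$, it follows that $E\zeta_k^2\le2\rho+2\rho^2/(1-\rho)\le4\rho$. The hypotheses imply $D\le s/6$. Therefore

$$\chi(D/s)\le\rho\Big(\frac D{N_1}+\frac{8D^2}{s^2}\Big)\le\frac1{4n},\qquad \chi(1)\le2\sqrt s. \tag{5.10}$$

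For fixed $S'$ and uniform $S$, a union bound gives

$$P(|S\cap S'|\ge j)\le(s^2/p)^j/j!. \tag{5.11}$$

(i) Answer a query $g$ by $E_0g$ whenever this is valid, and by $E_Sg$ otherwise. In the second case, say that $g$ *exposes* $S$. The gap $t=|E_Sg-E_0g|$ then satisfies

$$\operatorname{Var}_0g\le E_Sg(1-E_Sg)+t\le2nt^2.$$

Among the exposed sets with a given sign of $E_Sg-E_0g$, choose a maximal family $S_1,\dots,S_r$ with pairwise intersections smaller than $D$. The Cauchy–Schwarz inequality gives

$$\frac1{2n}\le E_0\Big\{\frac1r\sum_{l=1}^r(\Lambda_{S_l}-1)\Big\}^2\le\frac{\chi(1)}r+\chi(D/s).$$

By (5.10), $r\le8n\sqrt s$. Maximality and (5.11) show that one query exposes at most a fraction $16n\sqrt s(s^2/p)^D$ of all sets.

Fix the internal randomness of the algorithm, and consider its run when every answer is $E_0g$. If no query of this run exposes $S$, the algorithm returns the fixed output of this run. A union bound proves (i).

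(ii) Project the likelihood ratio of the mixture onto the statistics of degree $D$. By the Hermite expansion, the squared norm of the projection is $E\Psi(|S\cap S'|/s)$. Here $S,S'$ are independent, and $\Psi$ is the Taylor polynomial of degree $D$ of $(1+\chi)^n$. Its coefficients are nonnegative, so for $j\ge1$,

$$\Psi(j/s)\le\max(1,j/D)^D\{1+\chi(D/s)\}^n\le e^{j+1/4}.$$

Since $\Psi(0)=1$, (5.11) gives

$$E\Psi(|S\cap S'|/s)-1\le e^{1/4}(e^{es^2/p}-1)\le20s^2/p.$$

The Cauchy–Schwarz inequality proves (ii). □

The last lemma is the contraction argument of [17], adapted to an unpenalized set.

**5.4. Lemma.** *Let $\mathcal L$ be convex and differentiable, and let $\beta^o$ be its unique minimizer among vectors supported on $J\cup S$. Suppose that $\|\beta^o-\beta\|_\infty\le b/4$ and $\|\nabla\mathcal L(\beta^o)\|_\infty\le\lambda$. With $R=\|d_{J^c}\|$, suppose also that*

$$\mathcal D(d)\ge c\min(\omega^2R^2,\omega R)\qquad\text{whenever }\|d_{J^c}\|_1\le4\sqrt sR.$$

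*If $2\lambda\sqrt s<c\omega$ and $12\lambda\le c\omega^2b$, then procedure (3.1) outputs $S$.*

*Proof.* Let $E$ be the symmetric difference of $B$ and $S\setminus J$, and suppose that $r=|E|\le s$, as holds at the start. Put $O=(J\cup B\cup S)^c$ and $d=\tilde\beta-\beta^o$. Comparing the objectives at $\tilde\beta$ and $\beta^o$ gives

$$0\le\mathcal D(d)\le2\lambda\|d_E\|_1-\lambda\|d_O\|_1.$$

Hence $\|d_{J^c}\|_1\le(\sqrt{2s}+2\sqrt s)R\le4\sqrt sR$, and so $c\min(\omega^2R^2,\omega R)\le2\lambda\sqrt rR$. Since $2\lambda\sqrt s<c\omega$, this gives $R\le2\lambda\sqrt r/(c\omega^2)$.

Every index in the updated symmetric difference has $|d_j|\ge b/4$. Its size is thus at most $16R^2/b^2\le r/2$. After $\lfloor\log_2s\rfloor+1$ updates, $r=0$. The last update then has $R=0$ and $\mathcal D(d)=0$. So $\tilde\beta=\beta^o$, and thresholding gives $S$. □

### Proof of Theorem 3.2

*Proof.* (i) Use (3.1) with the Huber loss on all $m$ rows, $J=\emptyset$ and $\lambda=CL/\sqrt m$. Take $s_*=s$ and $F=S$. By Lemmas 5.1(a) and 5.2(c), the leverages are at most $CsL/(mw^2)\le c_2/L$. Lemmas 5.3 and 5.2(d) give the assumptions of Lemma 5.4 with $\omega=w$. The required inequalities for $\lambda$ and $b$ follow from $N\ge CL^2N_1$.

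(ii) We replace Step 1 by linear algebra. Fix a small constant $\kappa$, and then put $s_*=\lceil C_2sK^3\rceil$ with $C_2$ large. Let $\hat\Gamma=\mathbf X^T\mathbf X/(2m)-I_p$. Let $r_j$ be the largest Euclidean norm of at most $s_*$ entries in row $j$ of $\hat\Gamma$. Define

$$J_0=\{j:r_j>\kappa/\sqrt s\},\qquad J_{k+1}=J_k\cup\{j:\|P_k\mathbf X_j\|^2>\kappa m/s\},$$

where $P_k$ projects onto the span of the columns in $J_k$. Set $J=J_k$ at the first $k$ for which

$$\|(I_m-P_k)\mathbf Xd\|^2\ge c_0^2m\|d\|^2/4\quad\text{for all $d$ supported on }J_{k+1}\setminus J_k. \tag{5.12}$$

Checking (5.12) is an eigenvalue computation.

*The size of $J_0$.* Put $\Gamma=E\hat\Gamma$. We first prove a Gaussian analogue of the second-level inequality of [26]. If $V$ is symmetric with $\|V\|_F=1$ and $g\sim N(0,I_p)$, then $E\exp\{(g^TVg-\operatorname{tr}V)/4\}\le e^{1/8}$. Jensen's inequality and the domination used in Lemma 5.1 give

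$$E(x_i^TVx_i/2-\operatorname{tr}V)\le8\log(A_i/\rho)+1/2.$$

Averaging over $i$ and using (5.1) yields $\|\Gamma\|_F\le CK$.

By Bernstein's inequality and Lemma 5.1, it is likely that all entries of $\hat\Gamma-\Gamma$ are at most $CL^{3/2}/\sqrt m$ in absolute value. As $m\ge Cs^2L^6$, this gives $r_j\le\|\Gamma_{j\cdot}\|+\kappa/(2\sqrt s)$. Hence $|J_0|\le CsK^2/\kappa^2$.

*The size of $J$.* Suppose that $|J_k|\le s_*$. Let $P'$ project onto the left singular vectors of the columns in $J_k$ whose singular values are below $c_0\sqrt m/2$. By Lemma 5.2(c), its rank is less than $K$. For $j\notin J_k$ and $\kappa\le c_0^2/32$,

$$\|(P_k-P')\mathbf X_j\|^2\le16mr_j^2/c_0^2\le\kappa m/(2s).$$

So each newly added index has $\|P'\mathbf X_j\|^2>\kappa m/(2s)$. By Lemma 5.1(b), the sum of $\|P'\mathbf X_j\|^2$ over at most $s_*$ indices is at most $CmK^2$. Thus at most $CsK^2/\kappa$ indices are added. For large $C_2$, induction gives $|J_k|\le s_*-s$ for all $k\le K$.

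If (5.12) fails at $k$, some $v$ supported on $J_{k+1}$ has $\|v_{J_k^c}\|=1$ and $\|\mathbf Xv\|^2<c_0^2m/4$. By (5.4), $q(v)<c_0$. These vectors are separated, so by Lemma 5.2(b) the construction stops at some $k<K$.

*Curvature.* Let $\|d_{J^c}\|=1$ and $\|d_{J^c}\|_1\le4\sqrt s$. Write $d_{J^c}=d'+d''$, with $d'$ supported on $J_{k+1}\setminus J_k$ and $d''$ outside $J_{k+1}$. For $u\in\{d',d''\}$ and $j\notin J_0$,

$$|(\hat\Gamma u)_j|\le r_j\big(\|u\|+\|u\|_1/\sqrt{s_*}\big)\le2\kappa/\sqrt s.$$

Thus $|u^T\hat\Gamma u'|\le8\kappa$ for $u,u'\in\{d',d''\}$. The definition of $J_{k+1}$ also gives $\|P_k\mathbf Xd''\|\le4\sqrt{\kappa m}$. Expanding the square and using (5.12), we obtain for small $\kappa$

$$\frac{\|\mathbf Xd\|^2}m\ge\frac{\|(I_m-P_k)\mathbf X(d'+d'')\|^2}m\ge\frac{c_0^2}4\|d'\|^2+2\|d''\|^2-C\sqrt\kappa\ge\frac{c_0^2}8 .$$

Now run (3.1) with this $J$, squared loss on all rows, and $\lambda=C\sqrt{\log p/m}$. Here $\mathcal D(d)=\|\mathbf Xd\|^2/(2m)$, so the curvature condition of Lemma 5.4 holds with $\omega=1$. The minimizer on $J\cup S$ is unique by Lemma 5.2(c). The columns outside $J_0$ have squared norms at most $4m$. Hence (5.5) and the hypotheses on $N$ and $b$ supply the remaining assumptions, and the output is $S$. □

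## References

[1] Koenker, R. and Bassett, G. *Regression quantiles*, Econometrica **46**, 33-50, 1978.

[2] Lee, S. *Efficient semiparametric estimation of a partially linear quantile regression model*, Econometric Theory **19**, 1-31, 2003.

[3] Lv, X. and Li, R. *Smoothed empirical likelihood analysis of partially linear quantile regression models with missing response variables*, Advances in Statistical Analysis **97**, 317-347, 2013.

[4] Tang, X. and Zhao, P. *Penalized empirical likelihood based variable selection for partially linear quantile regression models with missing responses*, Hacettepe Journal of Mathematics and Statistics **47**, 721-739, 2018.

[5] Zhang, Y., Chakrabortty, A. and Bradic, J. *Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap*, Information and Inference **12**, 2066-2159, 2023.

[6] Ma, T., Verchand, K.A., Berrett, T.B., Wang, T. and Samworth, R.J. *Estimation beyond missing (completely) at random*, arXiv:2410.10704, 2024.

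[7] Verchand, K.A., Pensia, A., Haque, S. and Kuditipudi, R. *High-dimensional estimation with missing data: statistical and computational limits*, arXiv:2603.16712, 2026.

[8] Wainwright, M.J. *Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting*, IEEE Transactions on Information Theory **55**, 5728-5741, 2009.

[9] Kelner, J.A., Koehler, F., Meka, R. and Rohatgi, D. *Feature adaptation for sparse linear regression*, arXiv:2305.16892, 2023.

[10] Zhang, Y., Wainwright, M.J. and Jordan, M.I. *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression*, Conference on Learning Theory, 2014.

[11] Kelner, J.A., Koehler, F., Meka, R. and Rohatgi, D. *Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps*, Conference on Learning Theory, 2024.

[12] Buhai, R.-D., Ding, J. and Tiegel, S. *Computational-statistical gaps for improper learning in sparse linear regression*, Conference on Learning Theory, 2024.

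[13] Yatchew, A. *An elementary estimator of the partial linear model*, Economics Letters **57**, 135-143, 1997.

[14] Dunagan, J. and Vempala, S. *Optimal outlier removal in high-dimensional spaces*, Journal of Computer and System Sciences **68**, 335-373, 2004.

[15] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. *Statistical algorithms and a lower bound for detecting planted cliques*, Journal of the ACM **64**, Article 8, 2017.

[16] Kunisky, D., Wein, A.S. and Bandeira, A.S. *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636, 2019.

[17] Zhang, T. *Multi-stage convex relaxation for feature selection*, Bernoulli **19**, 2277-2293, 2013.

[18] Tsybakov, A.B. Introduction to Nonparametric Estimation, Springer, New York, 2009.

[19] Boucheron, S., Lugosi, G. and Massart, P. Concentration Inequalities, Oxford University Press, Oxford, 2013.

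[20] Mendelson, S. *Learning without concentration*, Journal of the ACM **62**, Article 21, 2015.

[21] Lei, L., Bickel, P.J. and El Karoui, N. *Asymptotics for high dimensional regression M-estimates: fixed design results*, Probability Theory and Related Fields **172**, 983-1079, 2018.

[22] Tropp, J.A. *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics **12**, 389-434, 2012.

[23] Diakonikolas, I., Kane, D.M. and Stewart, A. *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, IEEE Symposium on Foundations of Computer Science, 2017.

[24] Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. *Computational-statistical gaps in Gaussian single-index models*, Conference on Learning Theory, 2024.

[25] Abramowitz, M. and Stegun, I.A. Handbook of Mathematical Functions, National Bureau of Standards, Washington, 1964.

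[26] Talagrand, M. *How much are increasing sets positively correlated?*, Combinatorica **16**, 243-258, 1996.
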